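# Self-Distillation at Every Depth in the Noisy Gaussian Mixture Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Takanami, Takahashi and Sakata used the replica method to predict the error of multi-stage self-distillation (SD) on noisy Gaussian mixture data, with the number of stages fixed as the dimension $N$ grows. We remove this restriction. For their linear model we prove a closed formula that holds simultaneously for all numbers of stages and all regularization schedules, without assuming Gaussian noise. The accuracy is $N^{-1/2+o(1)}$ away from the phase transition and $N^{-1/6+o(1)}$ at it, and both exponents are sharp for the alignment. The formula contains a term that is invisible at fixed depth, and this term makes the replica prediction fail after an explicit number of stages of order $\log N$. We also determine the optimal depth, and prove results at unbounded depth for the logistic model at unit temperature.

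## 1 Introduction

Knowledge distillation trains a student on the outputs of a teacher [2]. In self-distillation the two share an architecture and a training set, so the procedure can be repeated indefinitely [3].

Takanami, Takahashi and Sakata [1] analyzed this process for linear classifiers on a Gaussian mixture with flipped labels. Their main result, a replica calculation, describes the weights and the error after $T$ stages when $N\to\infty$ with $T$ fixed. Their conclusions about collapse and early stopping then let $T$ grow. To transfer such conclusions to a finite dataset, one needs a characterization that is uniform in $T$. To our knowledge, none was available.

We prove the following.

1. For linear SD, one explicit measure determines the alignment and the error at every depth. The approximation is uniform over schedules, including data-dependent ones, and we find its sharp rate (Section 4).
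2. The limits $N\to\infty$ and $T\to\infty$ do not commute. Above the transition, the fixed-depth formula fails in a window of $O(1)$ stages, which we locate (Section 5).
3. For balanced classes the optimal depth is finite. As label noise increases, it stays bounded below the transition, grows polynomially at it, and grows logarithmically above it (Section 6).
4. Logistic SD at unit temperature has the same possible long-run alignments, up to sign. If its first stage is strongly regularized, it follows the closed formula at all depths (Section 7).

## 2 Related Work

**Exact asymptotics with data reuse.** Cui and Lu [4] proved sharp asymptotics for two successive convex fits on a Gaussian mixture, with error $\tilde O(N^{-1/4})$. Celentano et al. [5] proved a finite-sample state evolution for sequences of saddle problems on a Gaussian matrix, by induction over the steps. Javanmard et al. [6] analyzed retraining by message passing at a fixed iteration. These works allow more general updates than ours, but do not address uniformity in depth.

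**Self-distillation as a spectral filter.** The filter representation of ridge SD, and its shrinkage to zero, are due to Mobahi et al. [7]. Lecoiu et al. [8] showed that SD attains the optimal filter in spiked regression when the original labels are mixed in at each stage. Their dimension limit is taken at fixed depth.

**Dynamics in spiked models.** Bodin and Macris [9] solved gradient flow on a spiked Wigner matrix at fixed times. The decay exponents $3/4$ and $1/4$ that arise below appear there too. Spectral methods have also been used for growing numbers of Krylov and Langevin iterations [10, 11]. Our probabilistic input is the local law of Knowles and Yin [12]. The threshold and the limiting alignment are those of the BBP transition [13, 14], and the critical eigenvector scale is known for the spiked GUE [15]. Section 7 adapts the monotonicity of Rayleigh quotients along proximal iterations [16].

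## 3 Notations and Problem Setup

### 3.1 Data

Let $M=\alpha N+O(1)$, with $\alpha\ne1$ fixed. The true labels $\tau_\mu\in\{\pm1\}$ are i.i.d. with $\Pr[\tau_\mu=1]=\rho\in(0,1/2]$. The observed label $s_\mu$ is $\tau_\mu$ flipped independently with probability $\theta\in[0,1/2)$. The inputs are
$$\mathbf x_\mu=\tau_\mu u+\sqrt\Delta\,\mathbf z_\mu,\qquad u=N^{-1/2}(1,\dots,1)^\top .$$
The entries of the $\mathbf z_\mu$ are i.i.d. and independent of the labels, with mean 0, variance 1 and all moments finite. Put $\bar s=M^{-1}\sum_\mu s_\mu$ and
$$\eta=1-2\theta,\quad \sigma^2=4\rho(1-\rho),\quad \sigma_s^2=1-\eta^2(2\rho-1)^2,\quad r=\frac{\eta\sigma}{\sigma_s},\quad \gamma=\frac{\alpha\sigma^2}{\Delta}.$$

### 3.2 Multi-stage self-distillation

As in [1], stage $t\ge0$ fits the pre-activation $w\cdot\mathbf x/\sqrt N+B$ with penalty $\lambda^t|w|^2/2$. Stage 0 uses the labels $(1+s_\mu)/2$. Each later stage uses the outputs of its predecessor at inverse temperature $\beta^t$.

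The *linear model* has squared loss and activation $(1+x)/2$. Here temperatures only rescale the solution, so we set $\beta^t=1$. A *schedule* is any sequence $\lambda^t\ge0$, with the minimum-norm solution used when $\lambda^t=0$. The *logistic model* has cross-entropy loss and sigmoid activation.

### 3.3 Performance measures

For the trained weights $\hat w^t$, let
$$\omega^t=\hat w^t/\sqrt N,\qquad \bar m^t=\langle u,\omega^t\rangle,\qquad \bar Q^{tt'}=\langle\omega^t,\omega^{t'}\rangle,\qquad \bar a^t=\bar m^t/\sqrt{\bar Q^{tt}} .$$
We call $\bar a^t$ the *alignment*. Let $\bar{\mathcal E}^t$ be the test error given the training set, $\mathcal E^t=\mathbb E\bar{\mathcal E}^t$, and $H$ the standard Gaussian tail function.

We write $X\prec Y$, or $X=O_\prec(Y)$, if for all $\epsilon,K>0$ and large $N$ we have $|X|\le N^\epsilon Y$ with probability at least $1-N^{-K}$. If $X$ depends on a schedule, a stage or a spectral parameter, the bound must hold for all of them on one event. Constants never depend on $N$, the stage or the schedule.

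## 4 Precise characterization at every depth

Let $x_\pm=(1\pm\sqrt\alpha)^2$, $x_*=1+\alpha+\gamma+\alpha/\gamma$ and $\nu_*=(1-\alpha/\gamma^2)_+$. Define a probability measure and an affine function by
$$\nu(dx)=\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi\gamma\,(x_*-x)}\mathbf 1_{[x_-,x_+]}\,dx+\nu_*\delta_{x_*},\qquad \ell(x)=r^2(1+\gamma)+(1-r^2)\frac\gamma\alpha(x_*-x).$$
With $\kappa^t=2\lambda^t/\Delta$, a schedule defines a filter and an effective depth,
$$f_t(x)=\frac1x\prod_{j=0}^t\frac{x}{x+\kappa^j},\qquad L_t=1+\sum_{j=0}^t\frac{\kappa^j}{1+\kappa^j}\le t+2 .$$
The predicted order parameters are
$$m^t=\eta\gamma\int f_t\,d\nu,\qquad Q^{tt'}=\frac{\eta^2\gamma}{r^2}\int f_tf_{t'}\ell\,d\nu,\qquad a^t=\frac{m^t}{\sqrt{Q^{tt}}},\qquad b^t=(2\rho-1)(\eta-m^t).$$
We also need
$$F(a,h)=\rho H\Big(\frac{2(1-\rho)a+h}{\sqrt\Delta}\Big)+(1-\rho)H\Big(\frac{2\rho a-h}{\sqrt\Delta}\Big).$$

There are three phases. In each, $E=\max\operatorname{supp}\nu$, and $\nu([E-D,E])\asymp D^{\mathsf d}$ for $0<D\le1$.

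| Phase | $E$ | $\mathsf d$ | $\mathsf p$ | $\varepsilon_N$ |
|---|---|---|---|---|
| subcritical, $\gamma^2<\alpha$ | $x_+$ | $3/2$ | $3/4$ | $N^{-1/2}$ |
| critical, $\gamma^2=\alpha$ | $x_+=x_*$ | $1/2$ | $3/4$ | $N^{-1/6}$ |
| supercritical, $\gamma^2>\alpha$ | $x_*$ | $0$ | $1$ | $N^{-1/2}$ |

**Theorem 4.1 (Linear SD at every depth).** Fix $\epsilon>0$. The following hold simultaneously for all schedules.

1. For all $t'\le t$ with $L_t\le N^{1/(2\mathsf p)-\epsilon}$,
$$\Big|\frac{\bar m^t}{m^t}-1\Big|+\Big|\frac{\bar Q^{tt'}}{Q^{tt'}}-1\Big|\prec\frac{L_t^{\mathsf p}}{\sqrt N}.$$
2. For all $t\ge0$, with no upper limit,
$$|\bar a^t-a^t|+\Big|\bar{\mathcal E}^t-F\big(a^t,\bar s/\sqrt{Q^{tt}}\big)\Big|\prec\varepsilon_N .$$
3. Uniformly over deterministic schedules and all $t\ge0$,
$$\mathcal E^t=\rho H\Bigg(\frac{m^t+b^t}{\sqrt{\Delta Q^{tt}+\sigma_s^2/M}}\Bigg)+(1-\rho)H\Bigg(\frac{m^t-b^t}{\sqrt{\Delta Q^{tt}+\sigma_s^2/M}}\Bigg)+O(N^\epsilon\varepsilon_N).\tag{1}$$

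The proof is in Appendix A. Equation (1) is the error formula of [1, Proposition 4.1], with explicit order parameters and one new term, $\sigma_s^2/M$. For $\rho=1/2$ and large penalties, $f_0\propto1$ and $f_1\propto x$ reproduce the expressions for $\mathcal E^0$ and $\mathcal E^1$ in [1].

For Gaussian noise and a deterministic schedule, the joint law of the weights is invariant under rotations fixing $u$. Part 1 therefore also gives the Gaussian description of the weights in [1, Result 1]. It now holds for up to $N^{1/2-\epsilon}$ stages in the supercritical phase, and $N^{2/3-\epsilon}$ stages otherwise.

**Proposition 4.2 (The rates are sharp).** For Gaussian noise and every $\epsilon>0$, with probability tending to one, the supremum of $|\bar a^t-a^t|$ over schedules and stages is at least $N^{-\epsilon}\varepsilon_N$.

The proof is in Appendix B.

## 5 The breakdown of the fixed-depth formula

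If $L_t\to\infty$, then $f_t\nu$ concentrates at $E$, and
$$a^t\to a_\infty:=\sqrt{\frac{(\gamma^2-\alpha)_+}{\gamma(1+\gamma)}} .$$
For $\rho=1/2$ we get $a_\infty^2=(\alpha-\Delta^2)_+/(\alpha+\Delta)$. This proves Result 2 of [1] and its general form in their appendix. It also extends them from infinite penalties to every schedule with $\sum_t\min(\lambda^t,1)=\infty$. On a finite dataset, however, the limiting error is only a plateau.

**Corollary 5.1 (Cutoff).** Let $\rho=1/2$, $\alpha>\Delta^2$ and $\lambda^t\equiv\lambda>0$. Put $q=x_*/(x_*+2\lambda/\Delta)$ and $t_c=\log N/(2\log(1/q))$. The fixed-depth prediction $H(a^t/\sqrt\Delta)$ has vanishing error along $t=t_N$ if and only if $t_N-t_c\to-\infty$. If $t_N-t_c\to+\infty$, then $\mathcal E^t\to1/2$. If $t_N-t_c=O(1)$, then
$$\mathcal E^t=H\Bigg(\frac{a_\infty}{\sqrt{\Delta+C_0\,q^{-2(t-t_c)}}}\Bigg)+o(1),\qquad C_0^{-1}=\frac{\alpha\eta^2\gamma(1+\gamma)\nu_*\,q^2}{x_*^2}.$$

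*Proof.* By (1), $\mathcal E^t=H\big(a^t/\sqrt{\Delta+1/(MQ^{tt})}\big)+o(1)$, and $a^t$ is bounded away from zero. As $t\to\infty$, the atom of $\nu$ gives $Q^{tt}\sim\eta^2\gamma(1+\gamma)\nu_*x_*^{-2}q^{2t+2}$. Finally, $N=q^{-2t_c}$. ∎

The cause is the unpenalized bias. Every stage preserves the mean label $\bar s$, which is of order $M^{-1/2}$, while the weights shrink geometrically. The classifier becomes constant once the weights fall below that scale.

## 6 The optimal number of stages

Let $\rho=1/2$ and $0<\theta<1/2$. Since $a^t$ ignores the scale of $f_t$, it extends continuously to $\kappa^j=\infty$. Let $a_*$ be its supremum over all schedules and depths.

**Theorem 6.1.**

1. At each depth, every maximizing schedule has at most one penalty in $(0,\infty)$. Its filter is proportional to $x^k/(x+\kappa)$ for some integer $k\ge0$ and some $\kappa\in[0,\infty)$.
2. The supremum $a_*$ is attained at a finite $k=k_*$, and $a_*^2<\gamma/(1+\gamma)$.
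3. The infimum of $\bar{\mathcal E}^t$ over all depths and schedules converges in probability to $H(a_*/\sqrt\Delta)$.
4. As $\eta\to0$, every optimal $k_*$ satisfies:

| | $k_*$ | $a_*^2$ |
|---|---|---|
| $\alpha<\Delta^2$ | $O(1)$ | $\asymp\eta^2$ |
| $\alpha=\Delta^2$ | $\asymp\eta^{-2}$ | $\asymp\eta$ |
| $\alpha>\Delta^2$ | $2\log(1/\eta)/\log(x_*/x_+)+O(1)$ | $\to a_\infty^2$ |

The proof is in Appendix C. Part 1 confirms the pattern of large penalties followed by zeros that [1] found numerically. The value $\gamma/(1+\gamma)$ is the optimal squared alignment with clean labels [17], so a gap to the noise-free error remains at every depth. Without distillation, $(a^0)^2\asymp\eta^2$ in all three phases.

## 7 The logistic model at unbounded depth

In this section $\rho=1/2$, the noise is Gaussian, $\beta^t=1$, and the bias is held at zero. Then $\bar{\mathcal E}^t=H(\bar a^t/\sqrt\Delta)$. We compute $a^t$ as in Section 4, but with $\kappa^t=4\lambda^t/\Delta$.

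**Theorem 7.1 (Logistic SD).** For all $\lambda_->0$ and $\epsilon>0$ there are constants $K,\Lambda$ such that, with probability tending to one, every schedule with all $\lambda^t\ge\lambda_-$ satisfies the following.

1. There are $t_0\le\infty$ and $\varsigma\in\{\pm1\}$ such that $|\bar a^t|\le\epsilon$ for all but $K$ stages $t<t_0$, and $|\bar a^t-\varsigma a_\infty|\le\epsilon$ for all $t\ge t_0$.
2. If $\lambda^0\ge\Lambda$, then $\sup_{t\ge0}|\bar a^t-a^t|\le\epsilon$.

The proof is in Appendix D. For $\alpha\le\Delta^2$, part 1 shows that logistic SD is within $O(\epsilon)$ of random guessing at all but boundedly many stages.

Part 1 also upgrades any fixed-depth limit theorem. Suppose that, for a given schedule, $\bar a^t$ has a deterministic limit for each $t$, and these limits do not tend to zero. For small $\epsilon$, some $K+1$ of them exceed $2\epsilon$ in modulus. This bounds $t_0$ independently of $N$, so the convergence is uniform in $t$.

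## 8 Conclusion

For linear SD, the fixed-depth characterization of [1] extends to a closed formula valid at every depth, once the fluctuation of the mean label is included. The uniform statement locates where the original formula fails and justifies optimizing over the number of stages.

**Limitations:** We exclude $\alpha=1$, where the ridgeless estimator is singular. The logistic results do not cover other temperatures or a trained bias. For $\alpha>\Delta^2$ and a weakly regularized first stage, we do not prove that the long-run logistic alignment is $+a_\infty$ rather than $0$ or $-a_\infty$.

## Appendix A. Proof of Theorem 4.1

### A.1 Reduction to a filter

Let $\mathbf X$ and $Z$ have rows $\mathbf x_\mu$ and $\mathbf z_\mu$. Put $W=Z/\sqrt N$, $o=M^{-1/2}\mathbf 1$ and $P=I-oo^\top$. Define
$$\tilde\tau=\frac{P\tau}{\sigma\sqrt{\alpha N}},\quad \tilde s=\frac{Ps}{\sigma_s\sqrt{\alpha N}},\quad A=\frac{P\mathbf X}{\sqrt{\Delta N}}=PW+\sqrt\gamma\,\tilde\tau u^\top,\quad S=A^\top A,\quad p=A^\top\tilde s .$$
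By Hoeffding's inequality, $|\tilde\tau|^2$, $|\tilde s|^2$ and $\langle\tilde\tau,\tilde s\rangle$ equal $1$, $1$ and $r$ up to $O_\prec(N^{-1/2})$. We condition on the labels.

Stage $t$ minimizes $\frac14|s^t-\mathbf X\omega-B\mathbf 1|^2+\frac{\lambda^tN}2|\omega|^2$, where $s^0=s$ and $s^t=\mathbf X\omega^{t-1}+\hat B^{t-1}\mathbf 1$. Minimizing over $B$ preserves the mean of the targets. For $t\ge1$ the remaining equation is $(S+\kappa^t)\omega^t=S\omega^{t-1}$. Hence, with $\bar{\mathbf x}$ the mean input,
$$\omega^t=\frac{\eta\sqrt\gamma}{r}f_t(S)p,\qquad \hat B^t=\bar s-\langle\bar{\mathbf x},\omega^t\rangle.\tag{2}$$
Only nonzero eigenvalues of $S$ matter, because $p\perp\ker S$.

### A.2 Resolvent estimates

Let $\mathrm{sc}$ be the semicircle law on $[x_-,x_+]$ and $\mathsf m(z)=\int\mathrm{sc}(dx)/(z-x)$. Then $z=1+\alpha+\alpha\mathsf m+1/\mathsf m$ and $|\mathsf m|\le\alpha^{-1/2}$, so
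$$z-x_*=(1-\gamma\mathsf m)(1/\mathsf m-\alpha/\gamma),\qquad z\mathsf m=(1+\mathsf m)(1+\alpha\mathsf m).\tag{3}$$
Stieltjes inversion of $\mathsf n:=\mathsf m/(1-\gamma\mathsf m)=(1-\alpha\mathsf m/\gamma)/(z-x_*)$ shows that $\mathsf n$ is the transform of $\nu$. Also $\ell\nu=r^2(1+\gamma)\nu+(1-r^2)\,\mathrm{sc}$.

For small $c,\epsilon>0$, define
$$\mathbb D=\big\{z:\ \Re z\ge c,\ |z|\le1/c,\ \operatorname{dist}(z,\operatorname{supp}\nu)\ge c|z-E|,\ |z-E|\ge N^{-1/(2\mathsf p)+\epsilon}\big\}.$$
By (3), $|\mathsf m|\asymp|1+\mathsf m|\asymp1$ on $\mathbb D$. Moreover, $\Gamma:=|1-\gamma\mathsf m|$ is of order $1$, $|z-E|^{1/2}$ and $|z-E|$ in the subcritical, critical and supercritical phases respectively.

We use the following results of [12, Section 3], with identity covariance. Put
$$R=\begin{pmatrix}I&-W\\-W^\top&z\end{pmatrix}^{-1},\qquad \Pi=\begin{pmatrix}(1+\mathsf m)I&0\\0&\frac{\mathsf m}{1+\mathsf m}I\end{pmatrix}.$$

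- The $\min(M,N)$ largest eigenvalues of $W^\top W$ lie within $O_\prec(N^{-2/3})$ of $[x_-,x_+]$.
- For deterministic unit vectors $e,e'$, $|z|\asymp1$ and $|\Im z|\ge N^{-1+\epsilon}$,
$$\langle e,(R-\Pi)e'\rangle\prec\sqrt{\frac{|\Im(\mathsf m/(1+\mathsf m))|}{N|\Im z|}}+\frac1{N|\Im z|}.$$
- If $\Re z\ge c$ is at distance at least $N^{-2/3+\epsilon}$ from $[x_-,x_+]$, the bound holds down to the real axis without its last term.

On $\mathbb D$ these bounds are at most $C\Psi$, where $\Psi=N^{-1/2}|z-x_+|^{-1/4}$. Replacing $M/N$ by $\alpha$ costs less than this. A polynomial net makes the bounds simultaneous in $z$.

Let $\mathcal V$ consist of $\zeta=W^\top o$ and the normalized projections of the $N$ coordinate vectors onto $u^\perp$.

**Lemma A.1.** With probability at least $1-N^{-K}$ for any $K$, the nonzero spectrum of $S$ lies in $[c,1/c]\setminus\mathbb D$. With $G=(z-S)^{-1}$, for $z\in\mathbb D$ and $e\in\mathcal V$,
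$$\langle u,Gp\rangle\approx r\sqrt\gamma\,\mathsf n,\qquad \langle p,Gp\rangle\approx\int\frac{\ell\,d\nu}{z-x},\qquad \langle u,Gu\rangle\approx\frac{\mathsf n}{1+\mathsf m},$$
$$\langle e,Gp\rangle\approx0,\qquad \langle e,Ge\rangle\approx\frac{\mathsf m}{1+\mathsf m},$$
where $\approx$ means equality up to $O_\prec(N^{-1/2}|z-E|^{\mathsf d-\mathsf p-1})$.

*Proof.* **Centering.** Replacing $W$ by $PW$ compresses $R^{-1}$ to $o^\perp$. The inverse of the compression is $R^\circ=R-Roo^\top R/R_{oo}$. As $R_{oo}=1+\mathsf m+O_\prec(\Psi)$, the local law holds for $R^\circ$ on deterministic vectors orthogonal to $o$.

From $R^{-1}o=o-\zeta$ we obtain $R^\circ\zeta=Ro/R_{oo}-o$. Thus $\langle e,R^\circ\zeta\rangle\prec\Psi$ for deterministic unit $e\perp o$, and
$$\langle\zeta,R^\circ\zeta\rangle=1-1/R_{oo}=\mathsf m/(1+\mathsf m)+O_\prec(\Psi).$$
So $\zeta$ obeys the same estimates as the other elements of $\mathcal V$.

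**The signal.** Let $U=[\tilde\tau,u]$. By the Woodbury identity, the analogue of $R^\circ$ for $A$ is
$$R^A=R^\circ+R^\circ U\,Y^{-1}U^\top R^\circ,\qquad Y=\gamma^{-1/2}\begin{pmatrix}0&1\\1&0\end{pmatrix}-U^\top R^\circ U .$$
Here $\det Y=\mathsf m-1/\gamma+O_\prec(\Psi)$, and $\Psi/\Gamma\le N^{-\epsilon/2}$ on $\mathbb D$. Hence
$$Y^{-1}=\frac{\gamma}{1-\gamma\mathsf m}\begin{pmatrix}\frac{\mathsf m}{1+\mathsf m}&\gamma^{-1/2}\\ \gamma^{-1/2}&1+\mathsf m\end{pmatrix}+O_\prec(\Psi/\Gamma^2).$$
In each phase $\Psi/\Gamma^2$ has the stated order. The blocks of $R^A$ are $P+AGA^\top$, $AG$ and $G$, and substitution gives the five estimates. For the second, use
$$\mathsf m+r^2\gamma(1+\mathsf m)\mathsf n=(1-r^2)\mathsf m+r^2(1+\gamma)\mathsf n .$$
Since $R$, $R_{oo}^{-1}$ and $Y^{-1}$ exist at real points of $\mathbb D$, none of these points is an eigenvalue.

**Extreme singular values.** Clearly $\|A\|\le C$. Suppose $\alpha>1$. Integrating the local law around $[x_-,x_+]$ shows that the projector onto the range of $W$, compressed to $\operatorname{span}(o,\tau)$, equals $\alpha^{-1}I+o(1)$. After projecting out this span, $A$ and $W$ agree. Therefore $|Aw|^2\ge(1-\alpha^{-1}-o(1))|Ww|^2\ge c|w|^2$.

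If $\alpha<1$, apply the same argument to $A^\top$ on $o^\perp$, projecting out $u$. The corresponding compression is $\alpha+o(1)$. ∎

From now on we work on the event of Lemma A.1. All further estimates are deterministic, so they hold for all schedules at once.

### A.3 Filter bounds

Let $g(x)=\prod_jx/(x+\kappa^j)$ be any finite product, and let $L=1+\sum_j\kappa^j/(1+\kappa^j)$. On a fixed compact subset of $(0,\infty)$ we have $g'/g=\sum_j\kappa^j/(x(x+\kappa^j))\asymp L-1$. Thus, for $x\le x'$ in that set,
$$e^{-CL(x'-x)}\le g(x)/g(x')\le Ce^{-cL(x'-x)}.\tag{4}$$
Together with $\nu([E-D,E])\asymp D^{\mathsf d}$, this gives
$$\int g\,d\nu\asymp g(E)L^{-\mathsf d},\qquad a^t\asymp L_t^{-\mathsf d/2}.\tag{5}$$
For $\Re z>0$, the inequality $|1+\kappa/z|\ge1+\kappa\Re(1/z)$ gives
$$|g(z)|\le g\big(\Re z+(\Im z)^2/\Re z\big).\tag{6}$$

### A.4 Proof of part 1

Suppose $L\le2N^{1/(2\mathsf p)-\epsilon}$. Consider the triangle with vertex $E+1/L$, sides $z=E+1/L-j\pm ic_1j$ for $j\ge0$, and base on $\Re z=x_-/2$. Choose the constant $c_1$ so small that $(\Im z)^2/\Re z\le j/2$ on the whole contour, where $j=E+1/L-\Re z$.

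The contour lies in $\mathbb D$, defined with $\epsilon/2$ and a small $c$. It encloses $\operatorname{supp}\nu$ and the nonzero spectrum of $S$, and no pole of $g(z)/z$. On it, $|z-E|\ge c/L$. By (4) and (6), $|g(z)|\le Cg(E)e^{-cLj}$, so
$$\oint|g(z)|\,|dz|\le Cg(E)/L .$$
Now integrate the estimates of Lemma A.1 against $g(z)/z$ or $g(z)/z^2$. Since $\mathsf d-\mathsf p-1<0$, the error is
$$O_\prec\big(g(E)N^{-1/2}L^{\mathsf p-\mathsf d}\big).$$
By (5), this is a relative error of $O_\prec(N^{-1/2}L^{\mathsf p})$. Taking $g=xf_t$ and $g=x^2f_tf_{t'}$ in (2) proves part 1.

Write $\hat\omega^t=\omega^t/|\omega^t|$. The same bound applies to $\langle e,f_t(S)p\rangle$, so in this range
$$|\bar a^t-a^t|+\max_{e\in\mathcal V}|\langle e,\hat\omega^t\rangle|\prec N^{-1/2}L_t^{\mathsf p-\mathsf d/2}.\tag{7}$$

### A.5 The alignment at all depths

We claim that, for all schedules and stages,
$$|\bar a^t-a^t|+\max_{e\in\mathcal V}|\langle e,\hat\omega^t\rangle|\prec\varepsilon_N.\tag{8}$$
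It suffices to prove this with an extra factor $N^{C\epsilon}$ for every small $\epsilon$.

**Supercritical phase.** If $L_t\le N^\epsilon$, use (7). Otherwise, note that the second singular value of $A$ is at most $\|W\|$, so $S$ has at most one outlier. Integrating Lemma A.1 around a small circle at $x_*$ shows that there is one. Its unit eigenvector $v_1$ satisfies, up to $O_\prec(N^{-1/2})$,
$$\langle v_1,p\rangle^2=r^2(1+\gamma)\nu_*,\qquad \langle u,v_1\rangle\langle v_1,p\rangle=r\sqrt\gamma\,\nu_*,\qquad \langle e,v_1\rangle\langle v_1,p\rangle=0 .$$
Orient $v_1$ so that $\langle v_1,p\rangle>0$. Then $\langle u,v_1\rangle=a_\infty+O_\prec(N^{-1/2})$. By (4), $\hat\omega^t=v_1+O(e^{-cL_t})$ and $a^t=a_\infty+O(e^{-cL_t})$, which proves (8).

**Other phases.** Let $L_0=N^{2/3-\epsilon}$. If $L_t\le L_0$, use (7). Otherwise put $D=N^\epsilon/L_0$, and let $\hat\mu$ be the spectral measure of $S$ at $p$.

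Apply part 1 and (5) to an auxiliary filter $f$ of effective depth between $L_0/2$ and $L_0$. This gives $\int f^2d\hat\mu\ge cf(E)^2/N$. By (4), $f\le Cf(E)$ on the nonzero spectrum, and $f\le Ce^{-cN^\epsilon}f(E)$ on its part below $E-D$. Hence $\hat\mu([E-D,\infty))\ge c/N$.

Now apply (4) to $f_t$. The component of $\hat\omega^t$ on eigenvalues below $E-2D$ has squared norm at most $CNe^{-cN^\epsilon}$, and no eigenvalue exceeds $E+D$. For $e\in\mathcal V\cup\{u\}$, Cauchy–Schwarz gives
$$\langle e,\hat\omega^t\rangle^2\le CD\,|\Im\langle e,G(E+iD)e\rangle|+CNe^{-cN^\epsilon}\le CD^{\mathsf d}.$$
The last step uses Lemma A.1 and $|\mathsf m(E+iD)-\alpha^{-1/2}|\le C\sqrt D$. In the critical phase it also uses $|\mathsf n|\le CD^{-1/2}$.

Finally, $a^t\le CL_0^{-\mathsf d/2}$ by (5), and $D^{\mathsf d/2}=N^{\epsilon\mathsf d}\varepsilon_N$. This proves (8).

### A.6 The generalization error

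By (8), $\|\hat\omega^t\|_\infty\prec\varepsilon_N$. The Berry–Esseen theorem therefore lets us treat the test noise as Gaussian, at cost $O_\prec(\varepsilon_N)$. Since $\bar{\mathbf x}=\bar\tau u+\sqrt{\Delta N/M}\,\zeta$, where $\bar\tau$ is the mean true label, (2) and (8) give
$$\hat B^t/|\omega^t|=\bar s/\sqrt{\bar Q^{tt}}-(2\rho-1)a^t+O_\prec(\varepsilon_N).$$
Consequently $\bar{\mathcal E}^t=F(a^t,\bar s/\sqrt{\bar Q^{tt}})+O_\prec(\varepsilon_N)$. It remains to replace $\bar Q^{tt}$ by $Q^{tt}$.

- If $L_t\le N^\epsilon$, use part 1 and the bound $|h\,\partial_hF(a,h)|\le C$ for $|a|\le1$.
- If $L_t>N^\epsilon$, then $xf_t(x)\le e^{-c(L_t-1)}$ on $(0,C]$, so both $Q^{tt}$ and $\bar Q^{tt}$ are at most $e^{-cN^\epsilon}$. If $\bar s=0$, nothing changes. Otherwise $|\bar s|\ge1/M$. The two second arguments of $F$ then have the same sign and exceed $N$ in modulus, so the two values differ by $O(e^{-N})$.

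This proves part 2.

For part 3, note that $F(a,\cdot)$ has total variation at most one. By Berry–Esseen, we may replace $\bar s$ by $\mathcal N(\eta(2\rho-1),\sigma_s^2/M)$ in the expectation, at cost $O(M^{-1/2})$. The resulting Gaussian integral is (1). ∎

## Appendix B. Proof of Proposition 4.2

**The rate $N^{-1/2}$.** Take $t=0$ and $\lambda^0\to\infty$, so that $\bar a^0\to\langle u,p\rangle/|p|$. Condition on the labels and on $Zu$. Then $\langle u,p\rangle=r\sqrt\gamma+o(1)$ is fixed, while $|p|^2-\langle u,p\rangle^2$ is distributed as $|\tilde s|^2\chi^2_{N-1}/N$. This variable has density $O(\sqrt N)$. So the alignment is within $N^{-1/2-\epsilon}$ of a given number with probability $o(1)$.

**The critical rate.** Let $(\hat x,v_1)$ be the top eigenpair of $S$. Almost surely it is simple and $\langle v_1,p\rangle\ne0$. For $\kappa^t\equiv1$ and $t\to\infty$ at fixed $N$, we have $|\bar a^t|\to|\langle u,v_1\rangle|$ and $a^t\to0$. So it suffices to bound this overlap from below.

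Let $x_1>x_2>\cdots$ be the nonzero squared singular values of $A|_{u^\perp}$, with left singular vectors $l_i$. Schur's formula gives
$$\varphi(z):=\frac1{\langle u,Gu\rangle}=z-|Au|^2-\sum_i\frac{c_i^2}{z-x_i},\qquad c_i^2=x_i\langle Au,l_i\rangle^2 .$$
Here $\hat x>x_1$, $\varphi(\hat x)=0$ and $\langle u,v_1\rangle^2=1/\varphi'(\hat x)$. The vector $l_1$ is uniform on the unit sphere of $o^\perp$ and independent of $Au$. Hence $c_1^2\ge N^{-1-\epsilon}$ with probability tending to one.

Put $D=N^{-2/3+\epsilon}$, $z_0=x_++D$, $\delta=\hat x-x_1$ and $\delta'=z_0-\hat x$. By Lemma A.1, $\delta'\ge D/2$ and $\varphi(z_0)\asymp\sqrt D$. Also
$$\frac{\varphi(z_0)}{\delta'}=1+\sum_i\frac{c_i^2}{(\hat x-x_i)(z_0-x_i)} .$$
Keeping only $i=1$ shows that either $\delta>\delta'$ or $\delta\ge c_1^2/(2\varphi(z_0))$. In both cases $\delta\ge N^{-2/3-2\epsilon}$. Since $(z_0-x_i)/(\hat x-x_i)\le(\delta+\delta')/\delta$, termwise comparison gives
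$$\varphi'(\hat x)\le(1/\delta+1/\delta')\,\varphi(z_0)\le N^{1/3+3\epsilon}.$$
Thus $|\langle u,v_1\rangle|\ge N^{-1/6-2\epsilon}$. ∎

## Appendix C. Proof of Theorem 6.1

**Part 1.** A maximizer exists by compactness of $[0,\infty]^{t+1}$. Suppose it has two entries $\kappa,\kappa'\in(0,\infty)$, and let $f$ be its filter. The first variation of the log-alignment is
$$\int\delta f\,(c_1-c_2f\ell)\,d\nu,\qquad c_1=\Big(\int f\,d\nu\Big)^{-1},\quad c_2=\Big(\int f^2\ell\,d\nu\Big)^{-1}.$$
On $[x_-,E]$, the function $\log(f\ell)$ is strictly concave in $\log x$. So $\{c_2f\ell\ge c_1\}$ is an interval $[x_1,x_2]$, which is nonempty because $\int f(c_1-c_2f\ell)\,d\nu=0$. Put $\pi(w)=(w-1/x_1)(w-1/x_2)$. Then $\pi(1/x)(c_1-c_2f\ell)>0$ for all but finitely many $x$.

The two entries enter $f$ through the factor $1/\pi_0(1/x)$, where $\pi_0(w)=(1+\kappa w)(1+\kappa'w)$. For small $\epsilon>0$, the quadratic $\pi_0-\epsilon\pi$ has positive coefficients and is negative at $-1/\kappa$. It therefore has two negative roots and, up to scale, comes from another pair of penalties. This change has $\delta f=\epsilon f\pi/\pi_0$, so it strictly increases the alignment, a contradiction.

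**Parts 2 and 4.** For $f=x^k/(x+\kappa)$, the effective depth is $L\asymp k+1$. For $\eta\le1/2$ we have $\ell(x)\asymp\eta^2+(x_*-x)$. By (4),
$$a^2\asymp\eta^2L^{-3/2}\quad(\alpha<\Delta^2),\qquad a^2\asymp\big(L^{1/2}+\eta^{-2}L^{-1/2}\big)^{-1}\quad(\alpha=\Delta^2).$$
These give the first two rows of the table.

For $\alpha>\Delta^2$, put $q_0=x_+/x_*$. Separating the atom from the bulk gives
$$\frac{a^2}{a_\infty^2}=\frac{(1+I)^2}{1+J},\qquad I\asymp\frac{q_0^k}{(k+1)^{3/2}},\qquad J\asymp\frac{q_0^{2k}}{\eta^2(k+1)^{3/2}} .$$
The gain $a^2/a_\infty^2-1$ is always at most $CI$. It is positive only if $q_0^k\le C\eta^2$, and it is at least $cI$ if $q_0^k\le c\eta^2$. So it is maximized at a finite $k$ with $q_0^k\asymp\eta^2$, which gives the last row.

The same estimates hold for any fixed $\eta<1$, with constants depending on $\eta$. Hence $a_*$ is always attained. Finally, $\ell>\eta^2(1+\gamma)$ almost everywhere on the bulk, so Cauchy–Schwarz gives
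$$a_*^2\le\eta^2\gamma\int\frac{d\nu}{\ell}<\frac{\gamma}{1+\gamma}.$$

**Part 3.** For $\rho=1/2$ and $a\ge0$, we have $F(a,h)\ge H(a/\sqrt\Delta)$. Theorem 4.1(2) then gives the lower bound for all depths and schedules at once. For the upper bound, fix a nearly optimal schedule with finite penalties and use $\bar s\to0$. ∎

## Appendix D. Proof of Theorem 7.1

Here $A=\mathbf X/\sqrt{\Delta N}$. The spectral estimates of Appendix A hold with $P=I$, by omitting the centering step. In particular, the spectral measure of $S$ at $u$ converges weakly to the measure $\mu_u$ with transform $\mathsf n/(1+\mathsf m)$. Its only possible positive atom is $x_*$, in the supercritical phase. Constants may depend on $\lambda_-$.

We need one delocalization fact. For fixed continuous $\phi$ and $e\in\{u,p\}$, with probability tending to one,
$$\|A\phi(S)e\|_6\le C_\phi M^{-1/3}.\tag{9}$$
Indeed, the vector has bounded norm, and its law is invariant under rotations fixing $\tau$ and $s$. Its component in $\operatorname{span}(\tau+s,\tau-s)$ has entries $O(M^{-1/2})$. The remaining component has a uniformly distributed direction, so (9) follows from concentration on the sphere.

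### D.1 A monotone quantity

Put $\xi^t=\sqrt\Delta\,\hat w^t/2$, $\psi^t=\tanh(A\xi^t)$, $\psi^{-1}=s$ and $p^t=A^\top\psi^t$. The stationarity condition is
$$p^{t-1}=p^t+\kappa^t\xi^t.\tag{10}$$
By induction, $\xi^t$ and $p^t$ are nonzero. Also $|\xi^t|\le C\sqrt M$. Define
$$I(\psi)=\sum_\mu\sum_{k\ge1}\frac{\psi_\mu^{2k}}{k(2k-1)},\qquad \varrho_t=\frac{|p^t|^2}{I(\psi^t)},\qquad \vartheta_t=\frac{I(\psi^t)}{|p^t||\xi^t|},\qquad x_t=\frac{|p^t|}{|\xi^t|}=\varrho_t\vartheta_t .$$
Then $\nabla I=2\operatorname{artanh}\psi$, $\varrho_t\le\|S\|$ and $\varrho_{-1}\ge c$. Comparing power series gives
$$\langle p^t,\xi^t\rangle-I(\psi^t)\ge\tfrac12\langle\psi^t,A\xi^t-\psi^t\rangle\ge0.\tag{11}$$
In particular, $\vartheta_t\le\cos\angle(p^t,\xi^t)\le1$.

The function $\sqrt I$ is convex, being the Euclidean norm of a sequence of nonnegative convex functions. Its tangent inequality at $\psi^t$, combined with (10), gives
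$$\sqrt{I(\psi^{t-1})/I(\psi^t)}\ge1+\kappa^t/(x_t\vartheta_t).$$
By (10) again, $|p^{t-1}|/|p^t|\le1+\kappa^t/x_t$. Dividing the two bounds,
$$\sqrt{\varrho_t/\varrho_{t-1}}\ge1+c(1-\vartheta_t).\tag{12}$$
So $\varrho_t$ is nondecreasing, and $\sum_t(1-\vartheta_t)\le C$.

### D.2 Stages near the top of the spectrum

Fix a small $\delta>0$. With probability tending to one, $\|S\|\le E+\delta$. Suppose $\varrho_{t_1}\ge E-\delta$, and let $t>t_1$. By (12), $1-\vartheta_t\le C\delta$, so $x_t\ge E-C\delta$.

Write $\hat\xi^t=\xi^t/|\xi^t|$. Since $|p^t|\le\|A\|\,|A\xi^t|$, we get $\langle\hat\xi^t,S\hat\xi^t\rangle\ge E-C\delta$. Thus $\hat\xi^t$ has spectral mass at most $C\sqrt\delta$ below $E-\sqrt\delta$.

If $\alpha\le\Delta^2$, then $|\bar a^t|\le\mu_u([E-\sqrt\delta,E])^{1/2}+C\delta^{1/4}+o(1)$. If $\alpha>\Delta^2$, then $\hat\xi^t$ is within $C\delta^{1/4}$ of $\pm v_1$. The sign cannot change: by (10) and (11), both $\xi^t$ and $\xi^{t+1}$ make an angle $O(\sqrt\delta)$ with $p^t$.

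In either case, for $\delta$ small enough, there is one sign $\varsigma$ with
$$|\bar a^t-\varsigma a_\infty|\le\epsilon/2\quad\text{for all }t>t_1.\tag{13}$$

### D.3 Proof of part 1

Let $t_1$ be the first stage with $\varrho_t\ge E-\delta$, possibly infinite, and put $t_0=t_1+1$. Later stages are covered by (13). For any $\delta'\in(0,1/2)$, all but $C/\delta'$ stages have $1-\vartheta_t\le\delta'$. Fix such a stage $t<t_1$ and drop the index. Then $x\in[c,E-\delta]$.

Put $h=A\xi$. By (11), $\langle\psi,h-\psi\rangle\le C\delta'|\xi|^2\le C\delta'M$. So at most $C\delta'M$ coordinates have $|h_\mu|>1$. On the other coordinates, $(h_\mu-\psi_\mu)^2\le\psi_\mu(h_\mu-\psi_\mu)$. Moreover $|p^t-x\xi|\le C\sqrt{\delta'}|\xi|$. Therefore
$$(S-x)\hat\xi=A^\top e'+e'',\qquad |e'|\le C,\quad |\operatorname{supp}e'|\le C\delta'M,\quad |e''|\le C\sqrt{\delta'} .$$

Let $\pi(y)=\big(1-(y-x)^2/(E+1)^2\big)^k$ and $\tilde\pi(y)=(\pi(y)-1)/(y-x)$. The latter is a polynomial with coefficients bounded by $C_k$. By (9), applied to monomials, and Hölder's inequality,
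$$|\langle\pi(S)u,\hat\xi\rangle-\bar a|=|\langle\tilde\pi(S)u,(S-x)\hat\xi\rangle|\le C_k\delta'^{1/3}.$$
Hence $|\bar a|\le(\int\pi^2d\mu_u)^{1/2}+C_k\delta'^{1/3}+o(1)$.

The measure $\mu_u$ has no atom in $[c,E-\delta]$. By Dini's theorem, the integral tends to zero as $k\to\infty$, uniformly in $x$. Choosing $k$ and then $\delta'$ gives $|\bar a|\le\epsilon$. ∎

### D.4 Proof of part 2

Let $\check\xi^t=f_t(S)A^\top s$, $\check p^t=S\check\xi^t$ and $\check p^{-1}=p^{-1}$ be the linear trajectory. It also satisfies (10). By Appendix A, its alignment is $a^t+o(1)$.

Since $L_t\ge ct$, (4) and Theorem 4.1(1) provide a constant $n$ such that, for every admissible schedule,
$$|a^t-a_\infty|\le\epsilon/2\ \text{ for }t\ge n,\qquad |\check p^n|/|\check\xi^n|\ge E-\delta/2 .$$
Define
$$\chi=\max_{t\le n+1}\frac{|A\check\xi^t-\tanh A\check\xi^t|}{|\check\xi^t|}.$$
The filters $f_t/f_t(E)$ with $t\le n+1$ are uniformly bounded and Lipschitz on an interval containing the nonzero spectrum. They therefore have a finite $\delta'$-net, to which we apply (9). The map $y\mapsto y-\tanh y$ is 1-Lipschitz and bounded in modulus by $|y|^3$. Also $|\check\xi^t|\le C\sqrt M/\Lambda$. Together these give
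$$\chi\le C_n\delta'+C_{n,\delta'}\Lambda^{-2},$$
so $\chi$ can be made arbitrarily small.

Let $d_t=|p^t-\check p^t|/|\check p^t|$, so that $d_{-1}=0$. The map $\xi\mapsto A^\top\tanh A\xi+\kappa^t\xi$ is $\kappa^t$-strongly monotone. Moreover $|\check p^{t-1}|\le C\kappa^t|\check\xi^t|$ and $|\check\xi^t|\le C|\check p^t|$. Hence, for $t\le n+1$,
$$|\xi^t-\check\xi^t|\le C(d_{t-1}+\chi)|\check\xi^t|,\qquad d_t\le C(d_{t-1}+\chi).$$
For $\Lambda$ large, the two trajectories are thus arbitrarily close in relative norm up to stage $n+1$. This proves the claim for those stages and gives $\varrho_n\ge x_n\ge E-\delta$.

Now (13) applies with $t_1=n$. We may assume $\epsilon<a_\infty/2$ when $a_\infty>0$, and then the comparison at stage $n+1$ forces $\varsigma=+1$. Since $|a^t-a_\infty|\le\epsilon/2$ for $t\ge n$, the claim holds at all later stages. ∎
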